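# Efficiency of higher-order estimating equations for subject-level zero inflation in clustered binary response data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fulton, Liu, Haynie and Albert (2015) found that maximum likelihood estimates the proportion of structural zeros in a questionnaire much more precisely than generalized estimating equations. We ask how many moments an estimating equation needs to close this gap. We use their model with a normal random intercept of variance $\sigma^2>0$ and bounded linear predictors. Efficiency is measured by the large-sample error in the number of structural zeros in the sample, and the number $J$ of questions tends to infinity. Under the probit link, the best equation based on moments up to order $k$ has vanishing efficiency for every fixed $k$. With equal question effects, its efficiency is asymptotically the gamma distribution function with shape $1/\sigma^2$, evaluated at $k^2/J$. If the question effects have the same variance $\tau^2$ for all subjects, and $k$ grows at least as a power of $J$, the efficiency is $\min(1,k^2/J+k\tau^2)^{1/\sigma^2}$ up to a factor $J^{o(1)}$. When $\tau$ is bounded away from zero, any positive power of $J$ gives full efficiency. Under the logit link, the critical order is $J^{1/2+o(1)}$ whether or not the question effects differ.

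## 1. Introduction

Health surveys often put a series of yes/no questions to people of whom only some are at risk. The others answer "no" throughout, and cannot be told apart from people at risk who have nothing to report. Their number must then be inferred from the pattern of the remaining answers.

Hall (2000) studied random effects models for zero-inflated counts, and Hall and Zhang (2004) adapted the generalized estimating equations (GEE) of Liang and Zeger (1986) to such data. Fulton et al. (2015) developed maximum-likelihood (ML) and GEE methods for binary responses in which a whole cluster may be a structural zero. In their first simulation, the estimated susceptible proportion had standard deviation 0.014 under ML, against 0.029 to 0.041 under five versions of GEE. They suggested that second-moment equations [Prentice and Zhao (1991)] might improve efficiency. This raises the question of which order of moments is enough.

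There are several related studies without zero inflation. Chaganty and Joe (2004) found that suitably weighted GEE is highly efficient for binary regression. Cox and Reid (2004) examined pairwise likelihood as the cluster size grows, and Maydeu-Olivares and Joe (2005) studied estimators based on margins up to a given order. In combinatorics, Linial and Nisan (1990) showed that approximating the probability of a union of $J$ arbitrary events requires intersections of order $\sqrt J$. Nisan and Szegedy (1994) obtained the same order for uniform polynomial approximation of the all-zero indicator. These last two results concern the worst case and do not determine efficiency in a given model.

In this paper we determine the required order, up to a factor $J^{o(1)}$, for probit and logit models with a normal random intercept, bounded linear predictors and additive question effects. For the probit link with equal question effects we find the entire limiting efficiency curve. The main departure from the worst-case theory occurs when the questions differ in prevalence, as they do in the data of Fulton et al. If the question effects have variance $\tau^2$, the critical order under the probit link is
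$$\min\{\sqrt J,\ \max(1,\tau^{-2})\},$$
whereas under the logit link it remains $\sqrt J$. Throughout, the regression coefficients and the variance component are unknown.

Section 2 defines the estimators and their efficiency. Section 3 reduces the problem to polynomial approximation and treats equations of fixed order. Section 4 treats equations of growing order, and Section 5 discusses the results.

## 2. Method

### 2.1. The zero-inflated mixed model

Let $Y=(Y_1,\dots,Y_J)'$ be the responses of a subject and $X=(X_1,\dots,X_J)'$ the covariates. Let $Z$ indicate susceptibility, with $p=\Pr(Z=1)$. The variables $Z$, $X$ and $b\sim N(0,\sigma^2)$ are independent. If $Z=0$, then $Y=0$. Given $Z=1$, $X$ and $b$, the responses are independent with success probabilities
$$\pi_j(b)=F(\eta_j+b),\qquad \eta_j=X_j'\gamma .$$
Here $F$ is the standard normal distribution function $\Phi$ (probit link) or the logistic distribution function (logit link). We observe $N$ independent copies of $(X,Y)$ and write
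$$\theta=(\gamma,\sigma),\qquad \alpha=1/\sigma^2,\qquad S=\textstyle\sum_jY_j .$$

Asymptotic variances are computed as $N\to\infty$. We then let $J\to\infty$ under the following condition, which is assumed throughout.

**(A)** The values $p\in(0,1]$ and $\sigma>0$ are fixed, $X$ is bounded for each $J$, and $|\eta_j|\le B$ for a fixed $B>0$.

The dimension of $\gamma$ may grow with $J$, so each question may have its own unknown effect.

### 2.2. Estimating equations of order $k$

Let $\mathcal P_k$ be the polynomials in $Y$ of degree at most $k\le J$. An estimating function has *order $k$* if, given $X$, its components belong to $\mathcal P_k$ and have mean zero under the model. The five probit GEEs of Fulton et al. have order 1. Second-moment GEE and pairwise likelihood have order 2, and the likelihood score has order $J$.

Under the usual regularity conditions, the resulting estimator $\hat p$ has an influence function $\psi(X,Y)$ that lies in $\mathcal P_k$ for each $X$ and satisfies
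$$E(\psi\mid X)=0,\qquad \partial_pE\psi=1,\qquad \partial_\theta E\psi=0. \tag{2.1}$$
Here and below, derivatives act on the distribution with the integrand held fixed. We define $V_k$ as the infimum of $E\psi^2$ over all such $\psi$, with $\inf\emptyset=\infty$.

By the Gauss–Markov theorem, $V_k$ is attained by the GEE for all products of at most $k$ responses, weighted by their true inverse covariance, whenever its information matrix is nonsingular. In particular, $V_J$ is the ML variance. When $p=1$, these statements refer to estimators that are not truncated at one.

### 2.3. Relative efficiency

Even if $Z$ were observed, the variance for estimating $p$ would be $p(1-p)$. We therefore put
$$W_k=V_k-p(1-p),\qquad e_k=W_J/W_k .$$
Equation (2.1) gives $\operatorname{cov}(\psi,Z)=p(1-p)$, so $E\psi^2-p(1-p)=\operatorname{var}(\psi-Z)$. This is the asymptotic variance of $\sqrt N(\hat p-\bar Z)$. Hence $e_k$ is the efficiency, relative to ML, for estimating the number of structural zeros *in the sample*. At $p=1$ it is also the Pitman efficiency for testing for zero inflation. Clearly $e_k$ lies in $[0,1]$ and is nondecreasing in $k$.

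## 3. Polynomial approximation and equations of fixed order

From now on $E$, $\Pr$ and the $L^2$ norm $\|\cdot\|$ refer to the law of $(b,Y)$ given $X$ and $Z=1$, while $E_X$ averages over covariates. Positive constants $c,C$ and all $o(1)$ terms are uniform in $\eta\in[-B,B]^J$. A factor $J^{o(1)}$ may be larger or smaller than one.

### 3.1. Reduction to an extremal problem

Define
$$f_0=\Pr(Y=0),\qquad \lambda_k=\min\{\|q\|^2:q\in\mathcal P_k,\ q(0)=1\}.$$
Let $\lambda_k^*$ be the same minimum under the further constraints $Eq=\partial_\sigma Eq=0$ and $\partial_{\eta_j}Eq=0$ for all $j$. Then $f_0\le\lambda_k\le\lambda_k^*$. For a positive function $\lambda(X)$, put
$$H(\lambda)=\{E_X(1-p+\lambda)^{-1}\}^{-1}-(1-p).$$
This functional is increasing and leaves constants unchanged.

**Lemma 1.** *We have $pH(\lambda_k)\le W_k\le pH(\lambda_k^*)$.*

*Proof.* Given $\psi$ satisfying (2.1), put $a(X)=-\psi(X,0)/p$ and $q=(1-p)a-\psi$. Then $q(0)=a$, and the first two conditions in (2.1) say that $Eq=0$ and $E_Xa=1$. Averaging over both latent classes, the variance of $\psi$ is
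$$pE_X\{(1-p)a^2+\|q\|^2\}\ \ge\ pE_X\{a^2(1-p+\lambda_k)\}.$$
The Cauchy–Schwarz inequality gives the lower bound. For the upper bound, take $a$ proportional to $(1-p+\lambda_k^*)^{-1}$ and let $q/a$ attain $\lambda_k^*$. ∎

The next lemma bounds the cost of not knowing $\theta$. Write
$$\Delta(q)=|q(0)-1|+|Eq|+|\partial_\sigma Eq|+\textstyle\sum_j|\partial_{\eta_j}Eq| .$$

**Lemma 2.** *If $k\ge2$, $q\in\mathcal P_k$ and $\Delta(q)\le c$, then $\sqrt{\lambda_k^*}\le\{1+C\Delta(q)\}\{\|q\|+C\Delta(q)\}$.*

*Proof.* Let $T_j=(Y_j-EY_j)/E\pi_j'(b)$ and $z_j=E\{b\pi_j'(b)\}/E\pi_j'(b)$. These are uniformly bounded, and
$$ET_j=0,\qquad \partial_{\eta_l}ET_j=I(l=j),\qquad \sigma\partial_\sigma ET_j=z_j .$$
Put $T_0=Y_1Y_2-EY_1Y_2-\sum_{j=1}^2(\partial_{\eta_j}EY_1Y_2)T_j$. Its mean and the $\eta$-derivatives of its mean vanish, while
$$\sigma\partial_\sigma ET_0=E\{(b-z_1)\pi_1'\pi_2\}+E\{(b-z_2)\pi_2'\pi_1\}.$$
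The first term equals $E[(b-z_1)\pi_1'(b)\{\pi_2(b)-\pi_2(z_1)\}]>0$, and the second is positive in the same way. By compactness their sum is at least $c$.

Hence some $\tilde q=Eq+\sum_{j=0}^Jc_jT_j$, with $\sum|c_j|\le C\Delta(q)$, has the same mean and derivatives of the mean as $q$. It satisfies $\sup|\tilde q|\le C\Delta(q)$, and $(q-\tilde q)/\{q(0)-\tilde q(0)\}$ is admissible for $\lambda_k^*$. ∎

Two bounds on $\Delta$ will be used. For any function $g(Y)$, differentiating the normal density gives $\sum_j\partial_{\eta_j}Eg=E(gb)/\sigma^2$ and $\partial_\sigma Eg=E\{g(b^2-\sigma^2)\}/\sigma^3$. If $g(0)=1$ and the derivatives $\partial_{\eta_j}Eg$ share one sign, it follows that
$$\Delta(g)\le C\textstyle\sum_{i=0}^2|E(gb^i)|. \tag{3.1}$$
Also, the score for each $\eta_j$ has bounded variance, because $F'^2/\{F(1-F)\}$ is bounded. Thus, for any $q$ and $g$,
$$\Delta(q)\le\Delta(g)+(CJ+f_0^{-1/2})\|q-g\|. \tag{3.2}$$

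### 3.2. Maximum-likelihood estimation

Let
$$m(b)=\textstyle\sum_j\pi_j(b),\qquad g_\nu=e^{-S/\nu},\qquad \nu_0=(\log J)^{-3},\qquad \varepsilon=e^{-(\log J)^3}.$$
Since $E(g_\nu\mid b)\le e^{-m(b)/(1+\nu)}$,
$$\tfrac12\Pr\{m(b)\le\tfrac12\}\le f_0\le Eg_\nu\le\Pr\{m(b)\le(1+\nu)(\log J)^3\}+\varepsilon .$$
Now use $JF(b-B)\le m(b)\le JF(b+B)$ and the normal tail estimate. For the probit link this gives, uniformly in $0<\nu\le J$,
$$f_0=J^{-\alpha+o(1)},\qquad \|g_\nu\|^2\le Eg_\nu\le\{(1+\nu)/J\}^{\alpha}J^{o(1)}. \tag{3.3}$$
For the logit link it gives
$$\log f_0\sim-\alpha(\log J)^2/2. \tag{3.4}$$
In both cases $\varepsilon$ is eventually smaller than any fixed power of $f_0/J$.

**Lemma 3.** *For either link, $W_J\sim pH(f_0)$. Moreover:*

1. *If $k\ge2$ and, for every $X$, some $q\in\mathcal P_k$ has $\|q-g_{\nu_0}\|\le3\varepsilon$, then $e_k\to1$.*
2. *If $f_0/\lambda_k$ and $f_0/\lambda_k^*$ tend uniformly to the same positive constant, then so does $e_k$.*
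3. *If $f_0/\lambda_k\to0$ uniformly, then $e_k\to0$.*

*Proof.* The function $g=I(S=0)$ is decreasing in each response, so (3.1) and Hölder's inequality give $\Delta(g)\le Cf_0^{3/4}$. Also $\|g\|^2=f_0$ and $|g-g_{\nu_0}|\le\varepsilon$. Under the hypothesis of part 1, (3.2) and Lemma 2 therefore give $\lambda_k^*\sim f_0$. That hypothesis holds for $k=J$.

For each constant $K>0$ we have $H(Kf_0)\sim KH(f_0)$. This is exact when $p=1$, and for $p<1$ it follows from $H(Kf_0)\sim KE_Xf_0$. All the assertions now follow from Lemma 1 and the monotonicity of $H$. ∎

### 3.3. Estimating equations of fixed order

Each $q\in\mathcal P_k$ has a unique multilinear extension $Q$ to $\mathbb R^J$, of degree at most $k$. The following inequality is a form of the low-degree likelihood ratio calculation [see Kunisky, Wein and Bandeira (2019)].

**Lemma 4.** *For $\tilde\pi\in\mathbb R^J$, let $\chi^2=\sum_j\{\tilde\pi_j-\pi_j(b)\}^2/[\pi_j(b)\{1-\pi_j(b)\}]$. Then every $q\in\mathcal P_k$ satisfies*
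$$E(q^2\mid b)\ge Q(\tilde\pi)^2e^{-2\chi\sqrt k}.$$

*Proof.* Expand $q$ in the products of at most $k$ distinct standardized responses. These are orthonormal given $b$. Evaluating at $\tilde\pi$ and applying Cauchy–Schwarz gives $Q(\tilde\pi)^2\le E(q^2\mid b)\sum_{i\le k}\chi^{2i}/i!$. Since $i!\le k^i$ for $i\le k$, the last sum is at most $\sum_i(\chi\sqrt k)^{2i}/(i!)^2\le e^{2\chi\sqrt k}$. ∎

For the probit link, let $h=\phi/\Phi$, where $\phi=\Phi'$. It is standard that $-1<h'<0$, and that $h'(z)\to-1$ and $h(z)+z\to0$ as $z\to-\infty$. Put
$$w_j(b)=\pi_j(b)/m(b),\qquad t(b)=m'(b)/m(b)=\textstyle\sum_jw_j(b)h(\eta_j+b).$$
Since $(\log w_j)'=h(\eta_j+b)-t(b)$, we have
$$|(\log w_j)'|\le2B,\qquad\text{and}\qquad c\le t(b)=|b|+O(1)\ \text{ for } b\le0. \tag{3.5}$$

**Theorem 1.** *Under (A) and the probit link, $W_J=J^{-\alpha+o(1)}$, and $e_k\to0$ for every fixed $k$.*

*Proof.* The first claim follows from Lemma 3 and (3.3). For the second, define $b(y)$ by $m\{b(y)\}=y$, and let $P_1=\Pr\{m(b)\le1\}$.

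By (3.5), the derivative of $\log\Phi(b/\sigma)$ is at most $Ct(b)$ for $b\le0$. Hence $\Pr\{m(b)\le y\}\le2y^CP_1$ for all $y\ge1$, and
$$f_0\le Ee^{-m(b)}\le CP_1 .$$

Fix $K\ge1$. Since $b(1)\to-\infty$ and $\log y=\int_{b(1)}^{b(y)}t$, uniformly for $y\in[K,2K]$,
$$b(y)-b(1)\to0,\qquad \{b(1)^2-b(y)^2\}/2\to\log y .$$
The density of $m(b)$ at $y$ is therefore
$$\frac{\phi\{b(y)/\sigma\}}{\sigma y\,t\{b(y)\}}\sim\alpha P_1y^{\alpha-1}.$$

Let $q\in\mathcal P_k$ have $q(0)=1$. Apply Lemma 4 at $b(y)$ with $\tilde\pi_j=yw_j\{b(1)\}$. By (3.5), $\chi\to0$. The polynomial $U(y)=Q(\tilde\pi)$ has degree at most $k$ and $U(0)=1$. For large $J$,
$$\|q\|^2\ge\tfrac12\alpha P_1\int_K^{2K}U(y)^2y^{\alpha-1}dy\ge c_kK^\alpha P_1 ,$$
where rescaling to $[1,2]$ shows that $c_k>0$ does not depend on $K$. As $K$ is arbitrary, $f_0/\lambda_k\to0$, and Lemma 3 applies. ∎

## 4. Estimating equations of growing order

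### 4.1. Case one: Probit link with equal question effects

Let $G_a(x)=\Gamma(a)^{-1}\int_0^xu^{a-1}e^{-u}du$.

**Theorem 2.** *Assume (A) and the probit link. Suppose that $\eta_1=\dots=\eta_J$ for every subject, where the common value may depend on $X$. Then*
$$\max_{1\le k\le J}|e_k-G_\alpha(k^2/J)|\to0 .$$

The proof compares the law of $S$ with beta-binomial laws. The gamma limit for those laws is of a known kind: $G_a(x)$ is the $(0,0)$ entry of the discrete Laguerre kernel, which Borodin and Olshanski (2017) obtained from classical discrete orthogonal polynomials.

*Proof.* By monotonicity in $k$, it suffices to treat $k^2/J\to x\in(0,\infty)$. The minimizer $q$ defining $\lambda_k$ is unique and hence symmetric, so it is a polynomial in $S$. With $f_s=\Pr(S=s)$,
$$\lambda_k/f_0=\min\Big\{\sum_sU(s)^2f_s/f_0:\ \deg U\le k,\ U(0)=1\Big\}. \tag{4.1}$$

*Beta-binomial laws.* Let $\tilde f$ be the beta-binomial law with mixing density proportional to $u^{a-1}(1-u)^{a'-1}$. Its orthonormal polynomials $\varphi_n$ are the Hahn polynomials [Koekoek, Lesky and Swarttouw (2010), Section 9.5]. In rising factorial notation, for $n\ge1$,
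$$\varphi_n(0)^2=\frac{J!}{(J-n)!\,(J+a+a')_n}\cdot\frac{(2n+a+a'-1)(a)_n(a+a')_{n-1}}{n!\,(a')_n}.$$
The first factor is $\exp\{-n^2/J+o(1)\}$ uniformly for $n\le k$. Also $\tilde f_0\sim J^{-a}\Gamma(a+a')/\Gamma(a')$. For $\tilde f$, the reciprocal of the minimum in (4.1) is therefore
$$\tilde f_0\sum_{n=0}^k\varphi_n(0)^2\sim\sum_{n=1}^k\frac{2n^{2a-1}e^{-n^2/J}}{J^a\Gamma(a)}\to G_a(x).$$

*Comparison.* Write $\eta$ for the common linear predictor, $z=\eta+b$ and $u=\Phi(z)$. The density $\rho$ of $u$ satisfies $\rho'/\rho=\{z-\alpha(z-\eta)\}/\phi(z)$. Hence
$$u\rho'/\rho\to\alpha-1\quad(u\to0),\qquad (1-u)\rho'/\rho\to1-\alpha\quad(u\to1). \tag{4.2}$$
Put $\tilde\rho(u)=\rho(u)u^{1-a}(1-u)^{1-a'}$. Then $f_s/\tilde f_s$ is proportional to $E\tilde\rho(\xi_s)$, where $\xi_s\sim\mathrm{Beta}(s+a,J-s+a')$ is stochastically increasing in $s$.

If $0<a<\alpha$ and $a'$ is a large constant, (4.2) shows that $\tilde\rho$ is increasing on $(0,1)$. Thus $f_s/f_0\ge\tilde f_s/\tilde f_0$ for all $s$, and $\limsup f_0/\lambda_k\le G_a(x)$.

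If $0<a'<\alpha<a$, then $\tilde\rho$ tends to infinity at zero, decreases on some $(0,u_0]$, and is bounded on $[u_0,1)$. Hence $E\tilde\rho(\xi_s)\le E\tilde\rho(\xi_0)+C$, while $E\tilde\rho(\xi_0)\to\infty$. Thus $f_s/f_0\le\{1+o(1)\}\tilde f_s/\tilde f_0$ uniformly in $s$, and $\liminf f_0/\lambda_k\ge G_a(x)$.

Letting $a\to\alpha$ gives $f_0/\lambda_k\to G_\alpha(x)$. In particular, $\lambda_k\to0$.

*Unknown $\theta$.* Fix $i\in\{0,1,2\}$ and $\zeta>0$. The measure with density $\sup_{|\eta|\le B}\rho$ is finite on $(0,1)$. So there is a polynomial $R$ with $\|z^i-R(u)\|\le\zeta$ for all $|\eta|\le B$. Moreover, $\|R(u)-R(S/J)\|\to0$. Once $k\ge\deg R$, minimality of $q$ gives $E\{qR(S/J)\}=\lambda_kR(0)$. Therefore
$$|E(qz^i)|\le\lambda_k|R(0)|+\{\zeta+o(1)\}\sqrt{\lambda_k}.$$
It follows that $E(qb^i)=o(\sqrt{\lambda_k})$ for $i=0,1,2$. The derivatives $\partial_{\eta_j}Eq$ are equal by symmetry, so (3.1) and Lemma 2 give $\lambda_k^*\sim\lambda_k$. Lemma 3 completes the proof. ∎

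### 4.2. Case two: Probit link with unequal question effects

Let
$$\bar\eta=J^{-1}\textstyle\sum_j\eta_j,\qquad \tau^2=J^{-1}\sum_j(\eta_j-\bar\eta)^2\le B^2 .$$
We assume that $\tau$ is the same for all subjects, although it may depend on $J$. This holds whenever $\eta_j$ is a subject term plus a question term, as in the simulations of Fulton et al.

**Theorem 3.** *Assume (A), the probit link and a common $\tau$. Let $k$ depend on $J$, put $\Omega=k^2/J+k\tau^2$, and fix $\delta\in(0,1)$.*

1. *For any such sequence $k$, $e_k\le\min(1,\Omega)^\alpha J^{o(1)}$.*
2. *If $k\ge J^\delta$, then $e_k=\min(1,\Omega)^\alpha J^{o(1)}$.*
3. *If $k\ge J^\delta$ and $\Omega\ge J^\delta$, then $e_k\to1$.*

*In particular, with $k^*=\min\{\sqrt J,\max(1,\tau^{-2})\}$, the efficiency tends to 0 if $k\le k^*J^{-\delta}$ and to 1 if $k\ge k^*J^\delta$.*

*Proof of part 1.* Let $q\in\mathcal P_k$ have $q(0)=1$. Put $u=\Phi(\bar\eta+b)$ and $U(u)=Q(u,\dots,u)$. We apply Lemma 4 with $\tilde\pi=(u,\dots,u)$, for $u\le1/2$.

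For $|\xi|\le B$, both $\Phi(\xi+b)/u$ and $\phi(\xi+b)/u$ have logarithms of size $O(1+|b|)$. Also $1-\pi_j(b)\ge c$. The mean value theorem gives
$$\chi^2\le J\tau^2ue^{C(1+|b|)}.$$
If $u\ge J^{-3}$, then $|b|=O(\sqrt{\log J})$. Otherwise $ue^{C(1+|b|)}\le Cu^{2/3}\le CJ^{-2}$. Hence $\chi\sqrt k\le C+\sqrt{Mu}$ for some $M=1+kJ\tau^2J^{o(1)}$ that does not depend on $u$.

Fix $a>\alpha$. By (4.2), the density of $u$ is at least $cu^{a-1}$ on $(0,1/2]$, so
$$\|q\|^2\ge c\int_0^{1/2}U(u)^2e^{-2\sqrt{Mu}}u^{a-1}du. \tag{4.3}$$

We replace the exponential by a fast decreasing polynomial [compare Ivanov and Totik (1990)]. The identity $F_n(\sin^2\vartheta)=\{\sin n\vartheta/(n\sin\vartheta)\}^2$ defines a polynomial of degree $n-1$. It satisfies $F_n(0)=1$ and $0\le F_n(u)\le\min\{1,(n^2u)^{-1}\}$ on $[0,1]$. Put
$$R=\prod_{l\ge0:\ 2^l\le\sqrt M}F_{n_l}^{\,2^l},\qquad n_l=\lceil e\sqrt M/2^l\rceil .$$
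If $2^l\le\sqrt{Mu}<2^{l+1}$, the factor with index $l$ is at most $\exp(-2^{l+1})$. Thus $0\le R(u)\le e^{1-\sqrt{Mu}}$ on $[0,1]$. Also $R(0)=1$ and $\deg R\le C\sqrt M\log(2M)$.

The Müntz distance formula [Borwein and Erdélyi (1995), Chapter 4] states that, among polynomials $T$ of degree at most $n$ with $T(0)=1$,
$$\min\int_0^1T(u)^2u^{a-1}du=\frac1a\prod_{i=1}^n\Big(\frac i{i+a}\Big)^2\ge cn^{-2a}.$$
Apply this to $UR$ in (4.3), after rescaling the interval, and let $a\downarrow\alpha$. We obtain $\lambda_k\ge(J\Omega)^{-\alpha}J^{o(1)}$. Lemma 1, Theorem 1 and $e_k\le1$ give part 1. ∎

For the other parts we construct polynomials of low degree. As $b$ decreases, the positive answers shift slowly toward the most prevalent questions. Suitably scaled, the total score and a weighted score then follow the curve $(x,-x\log x)$. On this curve, a polynomial of degree $d$ can separate the origin from points whose first coordinate is as small as $e^{-d/2}$. This is a familiar effect of repeated exponents in a Müntz system, and we use it in the following form.

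**Lemma 5.** *For each integer $d\ge32$ there is a polynomial $\Psi(x,y)$ of degree at most $d$, with $\Psi(0,0)=1$, such that $\Theta(v)=\Psi(e^{-v},ve^{-v})$ satisfies*
$$0\le\Theta(v)\le1\ \ (v\ge0),\qquad \Theta(v)\le\tfrac18\ \ (0\le v\le d/2),\qquad |\Theta(v)|\le e^{2d|v|}\ \ (v<0).$$

*Proof.* Sum $n=d(d+1)/2$ independent exponential variables, of which $i$ have rate $i$, for $i=1,\dots,d$. By partial fractions, the distribution function on $v\ge0$ is $1$ plus a linear combination of the functions $e^{-iv}v^l$ with $0\le l<i\le d$. Replacing these by $x^{i-l}y^l$ defines $\Psi$. The sum has mean $d$ and variance at most $d$, so Chebyshev's inequality gives $\Theta(d/2)\le4/d$.

If the rates are $\mu_1,\dots,\mu_n$, then for $v\ge0$,
$$\Theta(v)=v^n\prod_l\mu_l\int_{u_l\ge0,\ \sum u_l\le1}e^{-v\sum\mu_lu_l}\,du .$$
Both sides are entire, so this holds for all $v$. It gives $|\Theta(v)|\le(d|v|)^ne^{d|v|}/n!\le e^{2d|v|}$. ∎

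Multiplying copies of $\Psi$ across scales gives a polynomial that recognizes small total scores.

**Lemma 6.** *Assume the probit link and fix $0<\kappa<1/4$. For large $J$ and $\max(1,\tau^{-2})\le s\le J^{1-2\kappa}$, there is a polynomial $\Pi(Y)$ of degree at most $J^{3\kappa}$ with $0\le\Pi\le\exp(J^{2\kappa})$. Outside an event of probability at most $J\exp(-s\tau^2J^{-\kappa})$, it satisfies*
$$\Pi\le1,\qquad \Pi\ge\tfrac23\ \text{ if } S\le s/\log J,\qquad \Pi\le\tfrac13\ \text{ if } S\ge2s .$$

*Proof.* Put $D=d/2$ and $A=4d^2$, and fix $d\ge32$ so large that $A\le e^{\kappa D}$. Let $s_l=se^{Dl}$ for $0\le l\le L$, where $L$ is the last index with $s_L\le J^{1-\kappa}$. Then $A^L\le J^\kappa$ and $e^{DL}\ge cJ^\kappa$. Define $b_l$ by $m(b_l)=s_l$. Uniformly in $l$, we have $b_l\to-\infty$ and $|b_l|=O(\sqrt{\log J})$.

*Step 1: Two scores at each scale.* Let
$$r(b)=\textstyle\sum_jw_j(b)\eta_j,\qquad \omega(b)=\sum_jw_j(b)\{\eta_j-r(b)\}^2 .$$
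Differentiation gives
$$r'=\tfrac12\textstyle\sum_{i,j}w_iw_j(\eta_i-\eta_j)\{h(\eta_i+b)-h(\eta_j+b)\}.$$
Hence $0<-r'/\omega<1$, and $-r'/\omega\to1$ as $b\to-\infty$. Since $\omega=\min_z\sum_jw_j(\eta_j-z)^2$, (3.5) implies $\omega(b')\le e^{2B|b-b'|}\omega(b)$. As $\omega(0)\ge c\tau^2$, it follows that $\omega(b_l)\ge\tau^2J^{o(1)}$.

Define
$$x_l=\frac S{s_l},\qquad y_l=\frac{t(b_l)}{s_l\,\omega(b_l)}\sum_j\{\eta_j-r(b_l)\}Y_j .$$
Given a value $b\le b_L$, their means are $e^{-v_l}$ and $\tilde v_le^{-v_l}$, where
$$v_l=\log\frac{s_l}{m(b)}=\int_b^{b_l}t,\qquad \tilde v_l=\frac{t(b_l)\{r(b)-r(b_l)\}}{\omega(b_l)} .$$
By (3.5), $|v_l|\ge t(b_l)|b-b_l|/2$ for large $J$. In particular, $b-b_l\to0$ when $v_l$ is bounded. The properties of $r'$ and $\omega$ now give
$$|\tilde v_l|\le2|v_l|e^{|v_l|/4},\qquad \tilde v_l-v_l\to0\ \text{ uniformly for bounded } v_l. \tag{4.4}$$

*Step 2: Concentration.* Put $\zeta=1/\log J$ and $m^*=\max\{m(b),s\}$. Let $\mathcal E$ be the event that either $b>b_L$ and $S\ge s_L/2$, or $b\le b_L$ and
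$$|x_l-e^{-v_l}|+|y_l-\tilde v_le^{-v_l}|\le\zeta m^*/s_l\quad\text{for all } l. \tag{4.5}$$

Given $b\le b_L$, each of $s_lx_l$ and $s_ly_l$ is a sum of independent terms bounded by $J^{o(1)}/\tau^2$, with variance at most $m^*J^{o(1)}/\tau^2$. To check the variance of $s_ly_l$, put $b^*=\max(b,b_0)$ and note that
$$\pi_j(b)\le m^*w_j(b^*)\le m^*J^{o(1)}w_j(b_l).$$
Bernstein's inequality bounds the failure probability in (4.5) by $4\exp(-s\tau^2J^{-\kappa})$ for each of the $O(\log J)$ indices. Given $b>b_L$, Chernoff's inequality gives $\Pr(S<s_L/2\mid b)\le e^{-s/8}$. Thus $\Pr(\mathcal E^c)$ obeys the stated bound.

*Step 3: The polynomial.* Set
$$P=\prod_{l=0}^L\Psi(x_l,y_l)^{2A^l},\qquad n=\Big\lceil\frac{JA^L(\log J)^2}{s_L}\Big\rceil,\qquad \Pi=\tfrac34(1-S/J)^nP .$$
The degree is at most $n+4dA^L\le J^{3\kappa}$. Since $\Psi(0,0)=1$, there is a constant $K$ with $|\Psi(x,y)|\le(1+|x|+|y|)^K$. For every response pattern, $|x_l|+|y_l|\le J^2$. Hence $\log P\le CA^L\log J\le J^{2\kappa}$.

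On $\mathcal E\cap\{b>b_L\}$ we have $S\ge s_L/2\ge2s$ and
$$\log\Pi\le-A^L(\log J)^2/2+CA^L\log J\to-\infty .$$
So the conclusions hold there.

*Step 4: The event $\mathcal E\cap\{b\le b_L\}$.* Let $i$ be the first index with $m(b)\le s_i$. Then $m^*\le s_i$ and $v_l=v_i+D(l-i)$. Moreover, $v_i\ge0$, and $v_i<D$ if $i\ge1$. From (4.4) and (4.5),
$$|x_l|+|y_l|\le\begin{cases}4e^{-v_l/2}+\zeta e^{-D(l-i)},&l\ge i,\\ 5e^{2D(i-l)},&l<i.\end{cases} \tag{4.6}$$
Consequently $A^{l-i}\log|\Psi(x_l,y_l)|$ is at most $5K(Ae^{-D/2})^{l-i}$ for $l\ge i$, and at most $C(i-l)A^{l-i}$ for $l<i$. These bounds are summable over $l-i$ and do not depend on $J$.

For each fixed value of $l-i$, (4.4) and (4.5) give $\Psi(x_l,y_l)=\Theta(v_l)+o(1)$. This is uniform even for large $v_l$, because $\tilde v_le^{-v_l}$ and $v_le^{-v_l}$ both tend to zero as $v_l\to\infty$. By Lemma 5, $\log|\Psi(x_l,y_l)|$ is thus at most

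- $o(1)$ if $l\ge i$;
- $-\log8+o(1)$ if $l=i\ge1$;
- $d^2(i-l)+o(1)$ if $l<i$.

We sum these estimates, using the summable bounds for large $|l-i|$. If $i=0$, we obtain $\log P\le o(1)$. If $i\ge1$, we obtain
$$\frac{\log P}{2A^i}\le-\log8+d^2\sum_{j\ge1}jA^{-j}+o(1)\le-1 .$$
Thus $\Pi\le1$ in both cases, and $\Pi\le1/3$ when $i\ge1$. By (4.5), $S\ge2s$ forces $i\ge1$.

Finally, suppose $S\le\zeta s$. Then (4.5) forces $i=0$ and $m(b)\le2\zeta s$, so $v_0\to\infty$. By (4.6), $\sum_lA^l(|x_l|+|y_l|)\to0$, and hence $P\to1$. Also
$$nS/J\le s/J+(Ae^{-D})^L(\log J)^2\to0 .$$
Therefore $\Pi\to3/4$ uniformly in this case. ∎

**Lemma 7.** *Fix $\beta\in(0,1)$. For large $J$ and $\nu_0\le\nu\le J$, there is a polynomial $q$ with $\|q-g_\nu\|\le3\varepsilon$ and degree at most $J^\beta\sqrt{J/\nu}$. For the probit link with $\tau>0$, there is also one of degree at most $J^\beta\max\{1,(\nu\tau^2)^{-1}\}$.*

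*Proof.* The function $e^{-z}$ can be approximated uniformly within $\varepsilon$ on $[0,T]$ by a polynomial of degree $O(\sqrt{\max\{T,\log(1/\varepsilon)\}\log(1/\varepsilon)})$ [Sachdeva and Vishnoi (2014), Theorem 4.1]. So for $y\ge\nu$ there is a polynomial $R$ with
$$\sup_{0\le z\le y}|R(z)-e^{-z/\nu}|\le\varepsilon,\qquad \deg R\le C(\log J)^3\sqrt{y/\nu}. \tag{4.7}$$
Taking $y=J$ proves the first claim.

For the second, put
$$\kappa=\beta/12,\qquad K=\max\{1,(\nu\tau^2)^{-1}\},\qquad s=J^{12\kappa}\nu K^2 .$$
Then $s\ge1$ and $s\tau^2\ge J^{12\kappa}K$. If $s>J^{1-2\kappa}$, then $\sqrt{J/\nu}\le J^{7\kappa}K$, and (4.7) with $y=J$ suffices.

Otherwise take $\Pi$ and $\mathcal E$ from Lemma 6, and $R$ from (4.7) with $y=2s$. The degree of $R$ is $n_0\le J^{7\kappa}K$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|R(S)|\le2(2J)^{n_0}$ for all $S\le J$.

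Let $n_1=\lceil J^{8\kappa}K\rceil$ and use the standard amplifying polynomial [Buhrman et al. (2007)]
$$M(z)=\sum_{j>n_1/2}\binom{n_1}jz^j(1-z)^{n_1-j}.$$
It maps $[0,1]$ into itself. By Hoeffding's inequality, it is within $e^{-n_1/18}$ of 0 on $[0,1/3]$ and of 1 on $[2/3,1]$. The polynomial $q=R(S)M(\Pi)$ has degree at most $n_0+n_1J^{3\kappa}\le J^\beta K$.

On $\mathcal E$ we have $|q-g_\nu|\le2\varepsilon$, for the following reasons.

- If $S\le s/\log J$, then $|R(S)-g_\nu|\le\varepsilon$ and $1-M(\Pi)\le\varepsilon$.
- If $s/\log J<S\le2s$, then $|R(S)-g_\nu|\le\varepsilon$ and $g_\nu\le\varepsilon$.
- If $S>2s$, then $g_\nu\le\varepsilon$ and $|q|\le2(2J)^{n_0}e^{-n_1/18}\le\varepsilon$.

Off $\mathcal E$, the inequality $|M(z)|\le(1+2z)^{n_1}$ for $z\ge0$ gives $|q-g_\nu|\le\exp(3J^{10\kappa}K)$. Since $\Pr(\mathcal E^c)\le J\exp(-J^{11\kappa}K)$, this event contributes less than $\varepsilon$ to the norm. ∎

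*Proof of Theorem 3, parts 2 and 3.* Fix $0<\beta<\delta/2$ and put $\nu=\max(\nu_0,2J^{2\beta}/\Omega)$. Since $J\Omega\ge k^2\ge J^{2\delta}$, we have $\nu\le2J^{1-\delta}$. At least one of $k^2/J$ and $k\tau^2$ is at least $J^{2\beta}/\nu$. As $k\ge J^\beta$, Lemma 7 supplies $q\in\mathcal P_k$ with $\|q-g_\nu\|\le3\varepsilon$.

The function $g_\nu$ is decreasing in each response, so (3.1) and (3.3) give $\Delta(g_\nu)\le C\|g_\nu\|\to0$. By (3.2), (3.3) and Lemma 2,
$$\lambda_k^*\le\{(1+\nu)/J\}^\alpha J^{o(1)}.$$
Lemma 1 and Theorem 1 now yield $e_k\ge\min(1,\Omega)^\alpha J^{-2\alpha\beta+o(1)}$. Letting $\beta\downarrow0$ and using part 1 proves part 2. If also $\Omega\ge J^\delta$, then $\nu=\nu_0$ for large $J$, and Lemma 3 proves part 3. ∎

### 4.3. Case three: Logit link

Under the logit link, the response probabilities are analytic functions of $e^b$ near zero. This rules out the gain found in Section 4.2.

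**Theorem 4.** *Assume (A) and the logit link, and fix $\delta\in(0,1/2)$. Then $e_k\to0$ if $k\le J^{1/2-\delta}$, and $e_k\to1$ if $k\ge J^{1/2+\delta}$.*

*Proof.* The second claim follows from Lemma 7 with $\nu=\nu_0$ and from Lemma 3. For the first, we may take $k=\lfloor J^{1/2-\delta}\rfloor$.

Put $u=e^b$, $u_0=e^{-B}/2$ and $n=\lceil\log_2J\rceil$. For $u\le u_0$, let
$$\tilde\pi_j=\sum_{i=1}^n(-1)^{i-1}(ue^{\eta_j})^i .$$
Then $|\tilde\pi_j-\pi_j(b)|\le2^{-n}\pi_j(b)$, so $k\chi^2\le kJ4^{-n}\le1$.

Let $q\in\mathcal P_k$ have $q(0)=1$. The polynomial $U(u)=Q(\tilde\pi)$ has degree at most $kn$ and $U(0)=1$. Lemma 4 gives $E(q^2\mid b)\ge e^{-2}U(u)^2$. By Markov's inequality for polynomials, $\max|U'|\le2(kn)^2\max|U|/u_0$ on $[0,u_0]$. Hence $|U|\ge1/2$ on a subinterval of length $\ell=u_0/(2kn)^2$.

The upper half of this subinterval lies in $[\ell/2,u_0]$, where the density of $u$ is at least $c\exp\{-\alpha\log^2(\ell/2)/2\}$. Therefore
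$$\log\lambda_k\ge-\{(1-2\delta)^2+o(1)\}\alpha(\log J)^2/2 .$$
By (3.4), $f_0/\lambda_k\to0$, and Lemma 3 applies. ∎

## 5. Discussion

For counting structural zeros with a long questionnaire, the advantage of ML seen by Fulton et al. cannot be removed by a better working correlation, by second-moment equations, or by a composite likelihood of any fixed order. Their dating violence analysis estimated $\sigma$ at 1.03. For $\sigma=1$ and equal question effects, the limiting probit efficiency is $1-\exp(-k^2/J)$, which reaches 90% at about $k=1.52\sqrt J$.

The probit and logit links are often treated as interchangeable, but here they behave very differently. If the variance of the question effects stays away from zero, moments of order $J^\delta$ are fully efficient under the probit link for every $\delta>0$. Under the logit link they have vanishing efficiency for every $\delta<1/2$.

The results have three limitations. First, they are large-$J$ limits of large-$N$ variances, and we make no claim about their numerical accuracy for five or ten questions. The constants in Lemma 6 are large, and that construction serves only to bound the variance of the optimal equation. Second, $e_k$ concerns the error caused by not observing $Z$. When the target is the population value $p<1$, the sampling variance $p(1-p)$ must be added to both variances, which brings their ratio closer to one. Third, an equation of order $k$ requires correct moments up to that order, so it gives up some of the robustness that motivates GEE.

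When $\tau$ is bounded away from zero, Theorems 1 and 3 show that the required probit order tends to infinity more slowly than every power of $J$. We have not determined its exact growth in this range.

## References

Borodin, A. and Olshanski, G. (2017). The ASEP and determinantal point processes. *Comm. Math. Phys.* **353** 853–903.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory Comput. Syst.* **40** 379–395.

Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. *J. R. Stat. Soc. Ser. B* **66** 851–860.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika* **91** 729–737.

Fulton, K. A., Liu, D., Haynie, D. L. and Albert, P. S. (2015). Mixed model and estimating equation approaches for zero inflation in clustered binary response data with application to a dating violence study. *Ann. Appl. Stat.* **9** 275–299.

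Hall, D. B. (2000). Zero-inflated Poisson and binomial regression with random effects: A case study. *Biometrics* **56** 1030–1039.

Hall, D. B. and Zhang, Z. (2004). Marginal models for zero inflated clustered data. *Stat. Model.* **4** 161–180.

Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* **6** 1–20.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, Berlin.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10** 349–365.

Maydeu-Olivares, A. and Joe, H. (2005). Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables: A unified framework. *J. Amer. Statist. Assoc.* **100** 1009–1020.

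Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

Prentice, R. L. and Zhao, L. P. (1991). Estimating equations for parameters in means and covariances of multivariate discrete and continuous responses. *Biometrics* **47** 825–839.

Sachdeva, S. and Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* **9** 125–210.
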